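# Data-Aware Hybrid Logic under Dependencies: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure axioms can be added to hybrid XPath with data without losing completeness. We determine when they can be added without losing decidability, for all *dependencies*: Horn implications among the data equalities, edges and identity that may hold between two nodes. Functional dependencies and keys are of this form. We define a decidable condition, *tameness*, and prove a dichotomy for each fixed finite set Σ of dependencies that leaves one accessibility relation unconstrained and does not make all data constant. If Σ is tame, satisfiability is ExpTime-complete, even with converse and Kleene star, and star-free expressions have the finite model property. Otherwise, satisfiability and finite satisfiability are undecidable, even without converse and star. The same condition determines when the guarded negation fragment is decidable under functional dependencies on one relation whose columns have distinct sorts.

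## 1. Introduction

Queries over semi-structured data combine navigation with comparisons of data values. XPath does so through the tests $\langle\alpha=_c\beta\rangle$ and $\langle\alpha\neq_c\beta\rangle$, which ask for an $\alpha$-path and a $\beta$-path whose endpoints agree, or disagree, on the attribute $c$. For downward navigation on finite trees, satisfiability is ExpTime-complete [Fig12].

Areces, Cassano and Fervari [ACF25] give tableaux for the logic $\mathrm{HXPath_D}$, which adds nominals and jumps to named nodes and is interpreted on graphs with several attributes. One attraction of the hybrid setting is that classes of models can be specified by pure axioms, and completeness then follows automatically [AF21, ACF25]. Decidability does not follow, and [ACF25, §7] leaves it to be examined separately for each set of axioms.

For data, the most important axioms are integrity constraints. Suppose that nodes are entries of a timetable, subject to the functional dependencies

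$$\mathit{room},\mathit{time}\to\mathit{course}\qquad\text{and}\qquad\mathit{course},\mathit{time}\to\mathit{room}.$$

Fix two time slots. Send a room to the course held there in the first slot, and then to the room of that course in the second. This is a function from rooms to rooms, and it can be iterated. We will see that it makes $\mathrm{HXPath_D}$ undecidable, even on trees of height two. Yet a cycle among dependencies need not be harmful: under $\mathit{street},\mathit{city}\to\mathit{zip}$ and $\mathit{zip}\to\mathit{city}$ the logic is in ExpTime. Adding a dependency can even restore decidability.

Functionality is a known source of undecidability when combined with inclusion dependencies [Mit83, CV85], guarded logic [Grä99], frontier-one rules [AB15] or concrete domains [LAHS05]. Decidability is usually recovered by restricting the formulas that accompany the dependencies [CGP12, AB15], or by a sufficient condition such as stratification of sorts [ARS10]. Here the formulas are unrestricted, and we look for the exact condition on the dependencies.

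**Contributions.** We associate with a set of dependencies a finite *feedback graph* on its attributes. The set is *tame* if this graph is acyclic and agreement on data forces neither identity nor a non-trivial edge. Our main result, Theorem 3.5, applies to every fixed finite set of dependencies that leaves a relation symbol unconstrained and does not make all data constant.

- For tame sets, satisfiability is ExpTime-complete, also with converse and Kleene star. Without star, the finite model property holds.
- For all other sets, satisfiability and finite satisfiability of $\mathrm{HXPath_D}$ are undecidable. So no effective calculus for them is sound, complete and terminating.

The core of the proof is combinatorial. Either $n$ data values determine only polynomially many others, or the dependencies admit a finite gadget whose copies can be glued into any torus.

The method also applies outside XPath. Theorem 6.3 extends the finite model property of the guarded negation fragment to uniformly locally finite functions. Theorem 6.5 gives a dichotomy for that fragment under functional dependencies on one relation with distinctly sorted columns.

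The empty set of dependencies is tame. Hence the PSpace upper bound stated in [ACF25] fails unless PSpace = ExpTime; Remark 5.7 locates the problem. Our proofs use no result of that article.

**Organization.** Section 2 defines the logic and dependencies. Section 3 introduces tameness, states the main theorem and proves its combinatorial part. Section 4 proves undecidability, and Section 5 the complexity bounds. Section 6 treats finite models and guarded negation. Section 7 lists open problems.

## 2. Preliminaries

We fix a finite non-empty set $C$ of *attributes*. We write $P$ for propositional symbols, $i,j$ for nominals, and $\mathsf a,\mathsf e,\dots$ for relation symbols.

**Definition 2.1.** The path and node expressions of $\mathrm{HXPath_D}$ are

$$\alpha,\beta::=\mathsf e\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta,$$
$$\varphi,\psi::=P\mid i\mid\neg\varphi\mid\varphi\wedge\psi\mid\langle\alpha=_c\beta\rangle\mid\langle\alpha\neq_c\beta\rangle\qquad(c\in C).$$

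The logic $\mathrm{HXPath_D^{reg}}$ also has the path expressions $\mathsf e^-$ and $\alpha^*$.

We abbreviate $\varepsilon:=\top?$, $\langle\alpha\rangle\varphi:=\langle\alpha\varphi?=_c\alpha\varphi?\rangle$, $[\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$ and $i{:}\varphi:=\langle @_i\rangle\varphi$. Repeated node subexpressions are counted once in the size of an expression. So it does not matter that $\langle\mathsf e\rangle\varphi$ and $i{:}\varphi$ are primitive in [ACF25].

**Definition 2.2.** A *model* has a non-empty set $N$ of nodes, binary relations $R_{\mathsf e}$, equivalence relations $\approx_c$ for $c\in C$, a valuation of the propositional symbols, and a node $g(i)$ for each nominal $i$. The *$c$-value* $n[c]$ of a node is its $\approx_c$-class, tagged with $c$.

The paths $\mathsf e$, $\mathsf e^-$ and $@_i$ denote $R_{\mathsf e}$, its converse, and $N\times\{g(i)\}$. The test $\varphi?$ denotes the identity on the nodes satisfying $\varphi$. The other path operators are composition, union and reflexive-transitive closure.

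The nominal $i$ holds only at $g(i)$. The expression $\langle\alpha=_c\beta\rangle$ holds at $n$ iff some $\alpha$-successor and some $\beta$-successor of $n$ have equal $c$-values. The expression $\langle\alpha\neq_c\beta\rangle$ holds iff two such successors have different $c$-values.

**Definition 2.3.** The *atoms* are the following statements about a pair of nodes named $i$ and $j$:

| name | $c$ | $\mathsf e$ | $\mathsf e^-$ | $\mathrm{id}$ |
|---|---|---|---|---|
| atom | $\langle @_i=_c@_j\rangle$ | $i{:}\langle\mathsf e\rangle j$ | $j{:}\langle\mathsf e\rangle i$ | $i{:}j$ |

A *dependency* is a pure axiom $\bigwedge X\to x$, written $X\to x$, where $X$ is a finite set of atoms and $x$ is an atom or $\bot$. It is a *functional dependency* if $X\cup\{x\}\subseteq C$. A *$\Sigma$-model* is a model in which every dependency of $\Sigma$ holds of every pair of nodes. An expression is *(finitely) $\Sigma$-satisfiable* if it holds at a node of a (finite) $\Sigma$-model.

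**Example 2.4.** Several axioms of [ACF25, §7] are equivalent to dependencies. Data uniqueness is $c\to\mathrm{id}$, and irreflexivity is $\mathrm{id},\mathsf e\to\bot$. The axiom that siblings carry different data is $\mathsf{sib},c\to\bot$. The pair $\mathsf e\to\mathsf f^-$, $\mathsf f\to\mathsf e^-$ defines an inverse. Other dependencies are the composite keys $c,d\to\mathrm{id}$, and $\emptyset\to\mathsf e$, which gives a universal modality.

From now on $\Sigma$ is a fixed finite set of dependencies, subject to two **standing assumptions**:

1. The relation symbol $\mathsf a$ does not occur in $\Sigma$.
2. Some $\Sigma$-model has two nodes that disagree on some attribute.

**Definition 2.5.** A set $X$ of atoms *forces* an atom $x$ if $X\to x$ holds in all $\Sigma$-models. For $X\subseteq C$, let $X^+$ be the set of attributes forced by $X$. A relation symbol is *total* if $\emptyset$ forces it. We call $\Sigma$ *navigational* if $C$ forces $\mathrm{id}$ or a relation symbol that is not total.

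Forcing is decidable, since it suffices to inspect models with at most two nodes. A set of functional dependencies is never navigational. We write $\mathrm{ag}(n,n')$ for the set of attributes on which $n$ and $n'$ agree.

**Lemma 2.6.** *Let $N$ carry equivalence relations $\approx_c$. Suppose that, for all $n\ne n'$, the set $Y=\mathrm{ag}(n,n')$ satisfies $Y^+=Y$ and does not force $\mathrm{id}$. For $\mathsf e$ occurring in $\Sigma$ and $n\neq n'$, put $nR_{\mathsf e}n'$ iff $\mathrm{ag}(n,n')$ forces $\mathsf e$, and put $nR_{\mathsf e}n$ iff $\{\mathrm{id}\}$ forces $\mathsf e$. The result is a $\Sigma$-model, however the other symbols are interpreted.*

*Proof.* The sets $Y$ and $\{\mathrm{id}\}$ force $\mathsf e$ iff they force $\mathsf e^-$. So, apart from relation symbols not in $\Sigma$, the atoms true of a pair are exactly those forced by $Y$, or by $\{\mathrm{id}\}$. Such a set is the intersection of a non-empty family of sets of atoms realized in $\Sigma$-models. Horn implications are preserved by these intersections. ∎

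## 3. Tame Dependencies

### 3.1. The Feedback Graph

We first discard redundant attributes. Choose a minimal $J\subseteq C$ such that $c\in(J\cap\{c\}^+)^+$ for all $c\in C$. By the second standing assumption, $J\neq\emptyset$.

For $Y\subseteq J$ let $\overline Y=J\cap Y^+$, and call $Y$ *closed* if $\overline Y=Y$. For $p\in J$ put ${\downarrow}p=\overline{\{p\}}$ and $p_*={\downarrow}p\setminus\{p\}$, and write $d\le p$ for $d\in{\downarrow}p$. We have $p\notin\overline{p_*}$, as otherwise $p$ could be removed from $J$. Hence $p_*$ and $\emptyset$ are closed, and $\le$ is a partial order.

**Definition 3.1.** A *row* $t$ assigns to each $c\in J$ a value $t[c]$ of *sort* $c$. Values of different sorts are different. A *table* is a set of rows in which the agreement set $\mathrm{ag}(s,t)\subseteq J$ of any two rows is closed.

In a table, $t[c]$ determines $t[d]$ for each $d\le c$. We call $t[d]$ a *projection* of $t[c]$, and a *proper* one if $d\ne c$.

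For a set $K$ of values of the table, let $K(t)=\{c\mid t[c]\in K\}$. The set $K$ is *stable* if $K(t)$ is closed for every row $t$. The *span* $\mathrm{sp}(V)$ is the least stable set containing $V$. A value is *minimal outside* $K$ if it is not in $K$ but all its proper projections are.

Intuitively, the span of $V$ consists of the values that $V$ determines through the dependencies. Tables can also be viewed as the lattice-valued ultrametric spaces of [Bra16]. The rows of the nodes of a $\Sigma$-model form a table. The next lemma gives a converse, and a way to combine tables.

**Lemma 3.2.**

1. *If $\Sigma$ is not navigational, then any assignment of rows of a table to a non-empty set of nodes extends to a $\Sigma$-model. The symbols not in $\Sigma$ may be interpreted at will.*
2. *Let $T,T'$ be tables whose common values are exactly $t[X]=t'[X]$, where $t\in T$, $t'\in T'$ and $X$ is closed. Then $T\cup T'$ is a table.*

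*Proof.* (1) For $c\in C$, put $n\approx_cn'$ iff the two rows agree on $J\cap\{c\}^+$. If the rows have agreement set $Y$, the nodes have agreement set $Y^+$. Now apply Lemma 2.6.

(2) For $s\in T$ and $s'\in T'$ we have $\mathrm{ag}(s,s')=\mathrm{ag}(s,t)\cap X\cap\mathrm{ag}(t',s')$. ∎

**Definition 3.3.** Fix $q\in J$. For $b\ge q$ let $\mathrm{base}_q(b)=\{d\le b\mid d\not\ge q\}$. For a closed $Y$ with $q\notin Y$, and a set $S$ of attributes $\ge q$, let

$$Y\oplus S=Y\cup\{b\in S\mid\mathrm{base}_q(b)\subseteq Y\}.$$

Put $S^0=\{q\}$. Obtain $S^{k+1}$ from $S^k$ by adding every $b\geq q$ for which some closed $Y\not\ni q$ satisfies $\mathrm{base}_q(b)\subseteq Y$ and $b\in\overline{Y\oplus S^k}$. Let $S_q=\bigcup_kS^k$.

The *feedback graph* has vertex set $J$. It has an edge $q\Rightarrow p$ iff $p\ne q$ and some closed $Y$ satisfies

$$p,q\notin Y,\qquad p_*\subseteq Y,\qquad p\in\overline{Y\oplus S_q}.$$

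We call $\Sigma$ *tame* if it is not navigational and its feedback graph is acyclic.

Intuitively, $Y$ lists the attributes that are held constant. The set $S_q$ lists the sorts to which a $q$-value can be refined with the help of constants. An edge says that these refinements, together with further constants, determine a $p$-value.

If $\le$ is trivial, then $q\Rightarrow p$ just says that $q$ belongs to a minimal set $X\subseteq J\setminus\{p\}$ forcing $p$. The graph is then the converse of the join-dependency relation, whose acyclicity characterizes finite lower bounded lattices [FJN95].

**Example 3.4.** For the timetable, $Y=\{\mathit{time}\}$ gives the cycle $\mathit{room}\Rightarrow\mathit{course}\Rightarrow\mathit{room}$. For the addresses, the only edge is $\mathit{street}\Rightarrow\mathit{zip}$. Now consider

$$b\to q,\qquad q,x\to b,\qquad b,y\to p,\qquad x,y\to p,\qquad p,z\to q.$$

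Here $Y=\{x\}$ puts $b$ into $S_q$. Then $Y=\{y\}$ gives $q\Rightarrow p$, and $Y=\{z\}$ gives $p\Rightarrow q$. If we add $y\to q$, no edge leaves $q$. There is also no edge $p\Rightarrow b$, and none enters $x$, $y$ or $z$. So the larger set is tame.

Tameness is decidable directly from the definition. We can now state the main result, which also shows that tameness does not depend on the choice of $J$.

**Theorem 3.5 (Dichotomy).** *Let $\Sigma$ be a fixed finite set of dependencies satisfying the two standing assumptions.*

1. *If $\Sigma$ is tame, then $\Sigma$-satisfiability is ExpTime-complete, both for $\mathrm{HXPath_D}$ and for $\mathrm{HXPath_D^{reg}}$. Every $\Sigma$-satisfiable star-free expression of $\mathrm{HXPath_D^{reg}}$ is finitely $\Sigma$-satisfiable.*
2. *If $\Sigma$ is not tame, then $\Sigma$-satisfiability and finite $\Sigma$-satisfiability are undecidable for $\mathrm{HXPath_D}$, even with one nominal. If $\Sigma$ consists of functional dependencies, this also holds over trees of height two.*

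Part (2) is proved in Section 4, and part (1) in Sections 5 and 6.

### 3.2. Transfers

The next notion gives the semantic meaning of paths in the feedback graph.

**Definition 3.6.** A *transfer from $q$ to $p$* is a tuple $(T,K,v,w)$ in which $T$ is a finite table, $K$ is stable, and $v\ne w$ are values of sorts $q$ and $p$. Both values must be minimal outside $K$, and $w\in\mathrm{sp}(K\cup\{v\})$.

**Lemma 3.7.** *If the feedback graph has a non-empty path from $q$ to $p$, then there is a transfer from $q$ to $p$.*

*Proof.* Fix $q$. We show by induction on $k$ that, for every closed $Y\not\ni q$, there are a finite table, a stable set $K$ and a row $t$ with

$$K(t)=Y\qquad\text{and}\qquad t[Y\oplus S^k]\subseteq\mathrm{sp}(K\cup\{t[q]\}).$$

For $k=0$, take a single row $t$ and $K=t[Y]$.

For $k+1$, start with a single row $t$, and consider each $b\in S^{k+1}$ with $\mathrm{base}_q(b)\subseteq Y$. There is a closed $Y_b\not\ni q$ with $\mathrm{base}_q(b)\subseteq Y_b$ and $b\in\overline{Y_b\oplus S^k}$; if $b\in S^k$, take $Y_b=Y$. Let $(T_b,K_b,t_b)$ be given by induction for $Y_b$. Rename its values so that $t_b[{\downarrow}b]=t[{\downarrow}b]$ and all others are new.

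Adding the tables $T_b$ one at a time gives a table, by Lemma 3.2(2). Let $K=t[Y]\cup\bigcup_bK_b$. Since
$$Y\cap{\downarrow}b=\mathrm{base}_q(b)=Y_b\cap{\downarrow}b,$$
we have $K(t)=Y$, and $K$ meets $T_b$ exactly in $K_b$. So $K$ is stable. Finally $t_b[q]=t[q]$, and therefore $t[b]=t_b[b]\in\mathrm{sp}(K\cup\{t[q]\})$. This completes the induction.

Now let $Y$ witness an edge $q\Rightarrow p$, and apply the claim with $S^k=S_q$. As $p\notin Y$, some $b\in S_q$ has $\mathrm{base}_q(b)\subseteq Y$, so $q_*\subseteq Y$. Thus $v=t[q]$ and $w=t[p]$ give a transfer.

It remains to compose transfers $(T,K,v,w)$ and $(T',K',v',w')$ where $w$ and $v'$ have the same sort. Identify $w$ with $v'$, together with their projections, and keep all other values apart. The union is a table by Lemma 3.2(2). The sets $K$ and $K'$ contain the same common values, so $K\cup K'$ is stable. The only common value outside it is $w$, so $v\neq w'$. Hence $(T\cup T',K\cup K',v,w')$ is a transfer. ∎

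**Lemma 3.8.** *Suppose the feedback graph is acyclic. If $(T,K,v,w)$ is a transfer, then there is a non-empty path from the sort of $v$ to the sort of $w$.*

*Proof.* Let $q$ be the sort of $v$. We use induction, first on the length of the longest path from $q$, and then on the number of values outside $K$. Put

$$L=K\cup\bigcup\{\,t[K(t)\oplus S_q]\mid t\in T,\ t[q]=v\,\}.$$

Every value of $L\setminus K$ has $v$ as a projection. Since $w\ne v$ is minimal outside $K$, we get $w\notin L$. But $K\cup\{v\}\subseteq L$, so $L$ is not stable.

If $t[q]\neq v$, then $L(t)=K(t)$. If $t[q]=v$, then $L(t)=K(t)\oplus S_q$, because rows with the same $b$-value agree on $\mathrm{base}_q(b)$. So there is a row $t$ with $t[q]=v$ such that $Z=Y\oplus S_q$ is not closed, where $Y=K(t)$.

Let $p$ be $\le$-minimal in $\overline Z\setminus Z$, so that $p_*\subseteq Z$. If $p\ge q$, then $\mathrm{base}_q(p)\subseteq Y$. This gives $p\in S_q$ and so $p\in Z$, a contradiction. Hence $p\not\geq q$ and $p_*\subseteq Y$, which shows $q\Rightarrow p$.

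The value $u=t[p]$ is minimal outside $K$. If $u=w$ we are done. Otherwise let $K'=\mathrm{sp}(K\cup\{u\})$. If $w\in K'$, apply the induction hypothesis to the transfer $(T,K,u,w)$ and prefix the edge $q\Rightarrow p$. If $w\notin K'$, then $v\notin K'$, and we apply it to $(T,K',v,w)$. ∎

### 3.3. Small Spans or Links

We now prove the combinatorial dichotomy. Without a cycle, few values determine few others.

**Proposition 3.9.** *Suppose the feedback graph is acyclic. In any $\Sigma$-model, every finite set $V$ of values is contained in a set $W$ such that $n[X]\subseteq W$ implies $n[X^+]\subseteq W$, for all nodes $n$ and all $X\subseteq C$. The size of $W$ is bounded by a polynomial in $|V|$ that depends only on $\Sigma$.*

*Proof.* We first bound $\mathrm{sp}(V)$ in an arbitrary table. Let $k=|J|$. Let $W_0$ consist of all projections of members of $V$, and put $W_{s+1}=\bigcup_t t[\overline{W_s(t)}]$. These sets increase, are closed under projections, and have union $\mathrm{sp}(V)$. A value in $W_{s+1}$ is determined by its sort and a partial row over $W_s$, so $|W_{s+1}|\le k(1+|W_s|)^k$. It therefore suffices to show that the span is reached at stage $k^{k+2}$.

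For $u\in W_{s+1}\setminus W_s$, choose a row $t_u$ that contributes $u$, and let $E_u=t_u[W_s(t_u)]$. The set $E_u$ is closed under projections and does not contain $u$. It spans $u$ in any table containing $t_u$.

Fix $w\in\mathrm{sp}(V)\setminus W_0$. Let $U_0$ be the set of projections of $w$, and let $U_{j+1}$ be the union of the $E_u$ for $u\in U_j\setminus W_0$. Let $T_0$ consist of the rows $t_u$ with $u\in U_j\setminus W_0$ and $j<k$. It has at most $k^{k+1}$ rows, hence at most $k^{k+2}$ values. From here on, spans are computed in $T_0$. Let $K_0$ be the span of the values of $W_0$ that occur in $T_0$. Then $K_0\subseteq W_{k^{k+2}}$, and we claim that $w\in K_0$.

Suppose not. Then some $w_0\in U_0$ is minimal outside $K_0$. Assume that $j<k$ and that $w_j\in U_j$ is minimal outside a stable set $K_j\supseteq K_0$. List $E_{w_j}$ as $u_1,u_2,\dots$, each value after its proper projections. Let $h$ be least with $w_j\in\mathrm{sp}(K_j\cup\{u_1,\dots,u_h\})$, and put

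$$K_{j+1}=\mathrm{sp}(K_j\cup\{u_1,\dots,u_{h-1}\}),\qquad w_{j+1}=u_h.$$

Then $(T_0,K_{j+1},w_{j+1},w_j)$ is a transfer. By Lemma 3.8, these $k$ transfers give a walk with at least $k$ edges in an acyclic graph on $k$ vertices. This is impossible, which proves the claim.

Finally, let $V$ be a set of values of a $\Sigma$-model. Replace each $n[c]\in V$ by the values $n[J\cap\{c\}^+]$, and let $W'$ be the span of the result in the table of the model. Then $W=\{n[c]\mid c\in C,\ n[J\cap\{c\}^+]\subseteq W'\}$ is as required, and $|W|\le|C|(1+|W'|)^k$. ∎

A cycle yields a transfer of a special form, whose two ends interact as little as possible.

**Definition 3.10.** A *link* is a transfer $(T,K,v,w)$ from some $p$ to itself such that $\mathrm{ag}(s,t)=p_*$ whenever $s[p]=v$ and $t[p]=w$.

**Proposition 3.11.** *If the feedback graph has a cycle, then there is a link.*

*Proof.* Lemma 3.7 gives a transfer $(T,K,v,w)$ from some $p$ to itself. Take distinct new values $v_0,\dots,v_3$. For each $d<p$ take new values $o_{d,0},o_{d,1},o_{d,2}$. These three are equal if $v$ and $w$ have the same $d$-projection, and pairwise distinct otherwise.

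For $j=0,1,2$, let $T_j$ be a copy of $T$ in which $v$ and $w$ become $v_j$ and $v_{j+1}$, and their $d$-projections become $o_{d,j}$ and $o_{d,(j+1)\bmod3}$. All other values are private to $T_j$.

The copies $T_0$ and $T_1$ share exactly the projections of $v_1$. The copies $T_1$ and $T_2$ share exactly those of $v_2$. The copies $T_0$ and $T_2$ share exactly the values $o_{d,0}$, which are the proper projections of both $v_0$ and $v_3$. By Lemma 3.2(2), applied to each pair, the union is a table.

The union $K'$ of the three copies of $K$ meets each $T_j$ in its own copy of $K$. So $K'$ is stable, each $v_j$ is minimal outside it, and $v_3\in\mathrm{sp}(K'\cup\{v_0\})$. A row containing $v_0$ lies in $T_0$, and a row containing $v_3$ lies in $T_2$. Two such rows agree exactly on $p_*$. ∎

## 4. Undecidability

A *domino system* is a finite set $D$ with relations $M_1,M_2\subseteq D\times D$. Put $z_0=(0,0)$, $z_1=(1,0)$ and $z_2=(0,1)$. A *tiling* of $\mathbb N^2$, or of a torus $\mathbb Z_m^2$, is a map $\tau$ into $D$ with $(\tau(z),\tau(z+z_\ell))\in M_\ell$ for all $z$ and $\ell=1,2$. The systems that tile some torus with $m\geq 2$ are recursively inseparable from those that do not tile $\mathbb N^2$ [GK72, BGG97].

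We first isolate what the reduction needs. Given a node of a model, we call its $\mathsf a$-successors its *cells*.

**Definition 4.1.** A *grid scheme* consists of an attribute $c$ and nominal-free $\mathrm{HXPath_D}$ expressions $\Gamma,\pi_0,\pi_1,\pi_2$, the last three being paths, with the following properties.

- **(G1)** Let $\Gamma$ hold at a node of a $\Sigma$-model. Then from each of its cells $n$, each path $\pi_\ell$ reaches exactly one $c$-value $n_\ell$. There are partial functions $H_1,H_2$ on $c$-values such that, for every cell $n$, we have $H_1(n_0)=n_1$ and $H_2(n_0)=n_2$, and $H_1(n_2)$ and $H_2(n_1)$ are defined and equal.
- **(G2)** For each $m\ge2$, $\Gamma$ holds in a finite $\Sigma$-model at a node whose cells are the elements $y\in\mathbb Z_m^2$. Up to a renaming of values, $y_\ell=y+z_\ell$ for $\ell=0,1,2$.

The reduction uses a spy point [BS95]. As with frontier-one rules [AB15], only one value passes from a cell to the next.

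**Lemma 4.2.** *If there is a grid scheme, then $\Sigma$-satisfiability and finite $\Sigma$-satisfiability are undecidable for $\mathrm{HXPath_D}$ with one nominal.*

*Proof.* Take new symbols $P_\delta$ for $\delta\in D$. Let $\Theta$ be the conjunction of

$$i\wedge\Gamma\wedge\langle\mathsf a\rangle\top\wedge[\mathsf a]\bigvee_\delta P_\delta\wedge\bigwedge_{\delta\ne\delta'}\neg\langle\mathsf aP_\delta?\pi_0=_c\mathsf aP_{\delta'}?\pi_0\rangle$$

and, for all $\delta\in D$ and $\ell=1,2$,

$$[\mathsf a]\Big(P_\delta\to\Big\langle\pi_\ell=_c@_i\,\mathsf a\,\Big(\bigvee_{(\delta,\delta')\in M_\ell}P_{\delta'}\Big)?\,\pi_0\Big\rangle\Big).$$

By (G2), a tiling of a torus gives a finite $\Sigma$-model of $\Theta$.

Conversely, let $\Theta$ hold at a node of a $\Sigma$-model, and let $E=\{n_0\mid n\text{ a cell}\}$. This set is non-empty. By the first line, all cells $n$ with $n_0=x$ carry the same unique tile $\tau(x)$. By the second line, $H_\ell$ maps $E$ into $E$ and $(\tau(x),\tau(H_\ell x))\in M_\ell$. By (G1), $H_1$ and $H_2$ commute on $E$. So for any $x\in E$, the map $(j,k)\mapsto\tau(H_1^jH_2^kx)$ tiles $\mathbb N^2$. Recursive inseparability gives the result. ∎

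**Lemma 4.3.** *If $\Sigma$ is navigational, then there is a grid scheme.*

*Proof.* Let $x$ be $\mathrm{id}$ or a non-total symbol $\mathsf e$ forced by $C$, and let the path $\xi$ be $\varepsilon$ or $\mathsf e$ accordingly. The empty set does not force $x$; for $\mathrm{id}$ this is the second standing assumption. Let $Y\subseteq C$ be maximal among the sets that do not force $x$. Then $Y^+=Y\neq C$. Choose $c\notin Y$, so that $Y\cup\{c\}$ forces $x$.

Put $\pi_0=\varepsilon$, $\pi_1=\mathsf aP?\mathsf a$, $\pi_2=\mathsf a(\neg P)?\mathsf a$ and $\gamma=\mathsf a(\pi_0\cup\pi_1\cup\pi_2)$. Let $\Gamma$ be

$$\bigwedge_{d\in Y}\neg\langle\gamma\neq_d\gamma\rangle\ \wedge\bigwedge_{\ell=1,2}[\gamma]\big(\langle\pi_\ell\rangle\top\wedge\neg\langle\pi_\ell\neq_c\xi\pi_\ell\rangle\big)\ \wedge\ [\mathsf a]\langle\pi_1\pi_2=_c\pi_2\pi_1\rangle.$$

For (G1), all $\gamma$-successors agree on $Y$. So any two of them with the same $c$-value, equal or not, are related by $\xi$. By the second conjunct, all their $\pi_\ell$-successors have one and the same $c$-value. This defines $H_\ell$ on the $c$-values of $\gamma$-successors. The third conjunct gives $H_1(n_2)=H_2(n_1)$.

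For (G2), take a root with cells $y\in\mathbb Z_m^2$. Join each $y$ to $y+z_\ell$ by an $\mathsf a$-path through a new node, which satisfies $P$ iff $\ell=1$. Let distinct nodes agree exactly on $Y$. Since $Y^+\ne C$, the set $Y$ does not force $\mathrm{id}$. Lemma 2.6 gives a $\Sigma$-model in which $\xi$ denotes the identity, and $\Gamma$ holds at the root. ∎

**Lemma 4.4.** *If $\Sigma$ is not navigational and there is a link, then there is a grid scheme. In its models for (G2), the relation $R_{\mathsf a}$ is a tree of height two.*

*Proof.* Let $(T,K,v,w)$ be a link of sort $p$. Let $O\subseteq K$ be the set of proper projections of $v$, which are also those of $w$. For any row $t_v$ containing $v$ we have $O(s)=\mathrm{ag}(s,t_v)\cap p_*$, so $O$ is stable.

*A table for the grid.* Let $G$ be $\mathbb Z^2$ or $\mathbb Z_m^2$ with $m\ge2$. For $z\in G$, $\ell\in\{1,2\}$ and $t\in T$, obtain the row $t^{z,\ell}$ by the injective renaming

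$$v\mapsto z,\qquad w\mapsto z+z_\ell,\qquad u\mapsto\begin{cases}u&\text{if }u\in O,\\(u,\ell)&\text{if }u\in K\setminus O,\\(u,z,\ell)&\text{if }u\notin K\cup\{v,w\}.\end{cases}$$

These rows form a table. To see this, take $s^{z,\ell}$ and $t^{z',\ell'}$ with $(z,\ell)\ne(z',\ell')$.

- Suppose they share no element of $G$. Their agreement set is $\mathrm{ag}(s,t)\cap K(s)$ if $\ell=\ell'$, and $\mathrm{ag}(s,t)\cap O(s)$ otherwise. Both sets are closed.
- Suppose they share an element of $G$. Then they agree on ${\downarrow}p$. If $\ell\ne\ell'$, they can agree nowhere else. If $\ell=\ell'$, then $z\neq z'$, so one of $s,t$ contains $v$ and the other contains $w$. By the definition of a link, they again agree nowhere else.

*The scheme.* The *sides* of the unit square are $(z_0,1)$, $(z_2,1)$, $(z_0,2)$ and $(z_1,2)$. A *role* is a triple $r=(z,\ell,t)$ where $(z,\ell)$ is a side and $t\in T$. Write $\hat r=t^{z,\ell}$, computed over $\mathbb Z^2$, and $\pi_r=\mathsf aP_r?$ for a new symbol $P_r$. Let $\Gamma$ be the conjunction of the following, for all roles $r,r'$ and all $d\in J$:

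- (a) $[\mathsf a]\langle\pi_r\rangle\top$;
- (b) $[\mathsf a]\neg\langle\pi_r\neq_d\pi_{r'}\rangle$, whenever $\hat r[d]=\hat r'[d]$, including when $r=r'$;
- (c) $\neg\langle\mathsf a\pi_r\neq_d\mathsf a\pi_r\rangle$, whenever $r=(z,\ell,t)$ and $t[d]\in K$.

Take $c=p$. For $\ell=0,1,2$, let $\pi_\ell=\pi_r$ for some role with $\hat r[p]=z_\ell$.

For (G2), take a root with cells $y\in\mathbb Z_m^2$. For each role $r=(z,\ell,t)$, give $y$ one child, labelled $P_r$, with row $t^{y+z,\ell}$. Give the root and the cells arbitrary rows of the same table. Lemma 3.2(1) yields the required model.

For (G1), by (a) and (b), each cell $n$ and side $(z,\ell)$ determine a map $\eta$ from the values of $T$ to the values of the model. It sends each row $t$ to the row of the $\pi_{(z,\ell,t)}$-successors of $n$. Let $\eta,\eta'$ be two such maps with the same $\ell$. By (b) and (c), they agree on $K$. The set of values on which they agree is stable in $T$, because the rows of the model form a table. So $\eta(v)=\eta'(v)$ implies $\eta(w)=\eta'(w)$.

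Hence $H_\ell:\eta(v)\mapsto\eta(w)$ is a partial function. By (b), two sides of a cell that meet in a corner give that corner the same value. This yields the equations in (G1). ∎

Proposition 3.11 and Lemmas 4.2–4.4 prove Theorem 3.5(2). For the claim about trees, note that a set of functional dependencies is not navigational and constrains no relation symbol. The torus models of Lemma 4.4 can then be taken to be trees of height two.

## 5. Complexity of the Satisfiability Problem

In this section $\Sigma$ is tame. We annotate models so that all conditions but one become local, and then decide satisfiability by elimination, in the style of [Pra79]. Recording walks locally is familiar from PDL with loops [GLL09]. Distinguishing zero, one and several reachable values is familiar from downward XPath [Fig12]. Proposition 3.9 keeps the pieces small in the presence of dependencies.

### 5.1. Annotated Structures

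Let $\varphi$ be an expression of $\mathrm{HXPath_D^{reg}}$. Take a new nominal $o$ and a new relation symbol $\mathsf s$, and replace every total symbol in $\varphi$, and its converse, by $@_o\mathsf s$. We may then restrict attention to models in which every node is an $\mathsf s$-successor of $g(o)$.

Let $F$ be the set of node subexpressions of $\varphi$. For each comparison $\theta\in F$, translate its two paths into nondeterministic automata of polynomial size over the letters $\mathsf e$, $\mathsf e^-$, $@_i$ and $\psi?$. Call their initial states $\sigma_\theta^1$ and $\sigma_\theta^2$. Let $Q$ be the disjoint union of all the state sets, and let $c(\sigma)$ be the attribute of the comparison to which $\sigma$ belongs.

**Definition 5.1.** A *pre-structure* consists of:

- a set of nodes and a set of values, each value having a sort in $C$;
- named nodes $g(i)$, for $o$ and the nominals of $\varphi$;
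- edge relations $R_{\mathsf e}$, for $\mathsf s$ and the non-total symbols of $\varphi$ and $\Sigma$;
- for each node $n$, values $n[c]$ for $c\in C$, and a *type* $\mathrm{tp}(n)\subseteq F$;
- for each node $n$ and $\sigma\in Q$, a *sample* $\mathrm{sm}(n,\sigma)$ of at most two values, listed by two partial functions of $n$;
- for $X\subseteq C$ and $c\in X^+$, a partial function $f_{X,c}$ from $X$-indexed tuples of values to values;
- a binary relation $\leadsto$ on positions.

The *positions* are the values $v$, the pairs $(n,\sigma)$, and marked copies $(n,\sigma)^\circ$. We put $v^\circ=v$ and $\mathrm{sm}(v)=\{v\}$.

There is a *forward move* from $(n,\sigma)$ to $(n',\sigma')$ if some transition from $\sigma$ to $\sigma'$ has a letter that leads from $n$ to $n'$. Here $\psi?$ leads from $n$ to itself iff $\psi\in\mathrm{tp}(n)$. If $\sigma$ is final, there is also a forward move from $(n,\sigma)$ to $n[c(\sigma)]$. Each forward move from $x$ to $y$ gives a *backward move* from $y^\circ$ to $x^\circ$. A *walk* is a sequence of consecutive moves.

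Let $\mathrm{Val}(x)$ be the set of values reachable from $x$ by forward moves. There is a walk from $(n,\sigma)$ to $(n,\sigma')^\circ$ iff $\mathrm{Val}(n,\sigma)$ meets $\mathrm{Val}(n,\sigma')$.

**Definition 5.2.** An *annotated structure* is a pre-structure that satisfies the following conditions.

- **(A1)** Types respect $\neg$ and $\wedge$. For $i\in F$, we have $i\in\mathrm{tp}(n)$ iff $n=g(i)$. Every node is an $\mathsf s$-successor of $g(o)$.
- **(A2)** For every node, $f_{X,c}(n[X])$ is defined and equals $n[c]$. The set $\Sigma$ holds of all pairs of nodes that are equal or joined by an edge in some direction, with total symbols read as true.
- **(A3)** If there is a forward move from $x$ to $y$ and $|\mathrm{sm}(x)|\le1$, then $\mathrm{sm}(y)\subseteq\mathrm{sm}(x)$.
- **(A4)** An inequality $\theta\in F$ is in $\mathrm{tp}(n)$ iff there are distinct $v\in\mathrm{sm}(n,\sigma^1_\theta)$ and $v'\in\mathrm{sm}(n,\sigma^2_\theta)$.
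- **(A5)** The relation $\leadsto$ is a preorder containing all moves, and $(n,\sigma)\leadsto v$ for all $v\in\mathrm{sm}(n,\sigma)$. An equality $\theta\in F$ is in $\mathrm{tp}(n)$ iff $(n,\sigma^1_\theta)\leadsto(n,\sigma^2_\theta)^\circ$.

The structure is *exact* if $x\leadsto y$ implies that there is a walk from $x$ to $y$. A *substructure* is the restriction to a set that contains the named nodes and is closed under all the functions.

Substructures of annotated structures are annotated, but need not be exact.

A $\Sigma$-model has a *canonical annotation*, which is exact. Types record truth, and $\leadsto$ is reachability by walks. The function $f_{X,c}$ is defined precisely on the tuples $n[X]$. The sample $\mathrm{sm}(x)$ is a chosen subset of $\mathrm{Val}(x)$ of size $\min(2,|\mathrm{Val}(x)|)$.

**Lemma 5.3.** *The nodes of an exact annotated structure form a $\Sigma$-model, in which $\psi\in F$ holds at $n$ iff $\psi\in\mathrm{tp}(n)$.*

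*Proof.* Put $n\approx_cn'$ iff $n[c]=n'[c]$. Interpret total symbols by the full relation, and read the valuation from the types.

By (A2), it suffices to check $\Sigma$ on distinct nodes not joined by an edge. The functions $f_{X,c}$ show that their agreement set $Y$ satisfies $Y^+=Y$. As $\Sigma$ is not navigational, the atoms true of the pair are exactly those forced by $Y$. So $\Sigma$ holds of the pair, as in Lemma 2.6.

By (A5) and exactness, $\mathrm{sm}(x)\subseteq\mathrm{Val}(x)$. If $|\mathrm{sm}(x)|\le1$, then (A3), applied along forward walks, gives the reverse inclusion. So $|\mathrm{sm}(x)|=\min(2,|\mathrm{Val}(x)|)$, and (A4) remains true with $\mathrm{Val}$ in place of $\mathrm{sm}$. The claim follows by induction on $\psi$, using (A4) for inequalities and (A5) for equalities. ∎

**Lemma 5.4.** *Let two annotated structures intersect in a common substructure. Form their union, and replace $\leadsto$ by its transitive closure. The result is an annotated structure, and it has both as substructures.*

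*Proof.* Suppose a tuple lies in one side, and a function of the other side is defined on it. Then the tuple lies in the common part, and so does its image. Hence the functions of the union are well defined, and both sides are closed under them.

Consider a chain of $\leadsto$-steps between two positions of one side. Each maximal segment of steps from the other side starts and ends in the common part, where the two preorders agree. So the transitive closure adds no pair within either side.

Every node and every edge lies within one side. So does every move, since named nodes are common to both. Thus (A1)–(A5) are inherited. ∎

### 5.2. Elimination of Mosaics

In a canonical annotation, the substructure generated by three elements has $O(|\varphi|)$ nodes. Each node contributes at most $|C|+2|Q|$ values. By Proposition 3.9, closing under the functions $f_{X,c}$ leaves at most $B$ elements, where $B$ is polynomial in $|\varphi|$.

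A *mosaic* is an annotated structure whose universe is a subset of $\{1,\dots,B\}$. Let $\mathcal H$ be a set of mosaics. A *request* is a triple $(m,x,y)$ with $m\in\mathcal H$ and $x\leadsto y$ in $m$. It has rank $0$ if $x=y$. It has rank at most $k+1$ if there are

- a mosaic $m'\in\mathcal H$,
- an isomorphism $\iota$ from the substructure of $m$ generated by the elements underlying $x$ and $y$ onto a substructure of $m'$, and
- a move from $\iota x$ to some $x'$ in $m'$,

such that $(m',x',\iota y)$ is a request of rank at most $k$. We call $\mathcal H$ *saturated* if every request has a rank.

**Lemma 5.5.** *The expression $\varphi$ is $\Sigma$-satisfiable iff some mosaic in a saturated set has a node whose type contains $\varphi$.*

*Proof.* Given a $\Sigma$-model of $\varphi$, take the mosaics isomorphic to substructures of its canonical annotation generated by at most three elements. Every request has a rank, by induction on the length of a shortest walk from $x$ to $y$. Indeed, if the first move goes to $x'$, use for $m'$ the substructure generated by the elements underlying $x$, $x'$ and $y$.

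Conversely, start with a copy of the given mosaic. For each copy of a mosaic $m$ placed so far, and each request $(m,x,y)$ with $x\ne y$, choose $m'$ and $\iota$ witnessing its least rank. Attach a copy of $m'$ along $\iota$, with all other elements new, using Lemma 5.4. Treating all such tasks fairly gives a chain of annotated structures. Its union is again annotated.

By induction on rank, whenever $x\leadsto y$ in a placed copy, the union has a walk from $x$ to $y$. These pairs generate $\leadsto$, so the union is exact. Now apply Lemma 5.3. ∎

**Theorem 5.6.** *For fixed tame $\Sigma$, $\Sigma$-satisfiability is in ExpTime for $\mathrm{HXPath_D^{reg}}$ and ExpTime-hard for $\mathrm{HXPath_D}$.*

*Proof.* Since $\Sigma$ and $C$ are fixed, a mosaic has a description of polynomial length. So there are exponentially many mosaics, requests and maps $\iota$. Start with all mosaics, compute the requests that have a rank, delete every mosaic with an unranked request, and repeat. This computes the greatest saturated set in exponential time. Lemma 5.5 gives the upper bound.

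For hardness, it is ExpTime-hard to decide, for basic modal formulas $\chi$ and $\psi$, whether some Kripke model makes $\chi$ true somewhere and $\psi$ true everywhere [Spa93]. Take $p\in J$, and a symbol $P_\zeta$ for each subformula $\zeta$ of $\chi$ or $\psi$. Let $\Delta$ be the conjunction of the equivalences

$$P_{\neg\zeta}\leftrightarrow\neg P_\zeta,\qquad P_{\zeta\wedge\zeta'}\leftrightarrow P_\zeta\wedge P_{\zeta'},\qquad P_{\Diamond\zeta}\leftrightarrow\langle\mathsf a\rangle P_\zeta.$$

With $\gamma=\mathsf a\cup\mathsf{aa}$, consider

$$i\wedge\langle\mathsf a\rangle P_\chi\wedge[\mathsf a](P_\psi\wedge\Delta)\wedge[\mathsf{aa}]\langle\varepsilon=_p@_i\mathsf a\rangle\wedge\bigwedge_\zeta\neg\langle\gamma P_\zeta?=_p\gamma(\neg P_\zeta)?\rangle.$$

Suppose a suitable Kripke model exists. Give its worlds rows that pairwise disagree on all of $J$. Build a tree with a cell for each world $u$, and below it a child for each successor $u'$ of $u$. The cell carries the row and the true subformulas of $u$, and the child carries those of $u'$. The root gets any of the rows. By Lemma 3.2(1), the expression is $\Sigma$-satisfiable.

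Conversely, suppose the expression holds at a node. Take its cells as worlds, and let $n$ see $n'$ iff some $\mathsf a$-successor of $n$ has the $p$-value of $n'$. By the last two conjuncts, $n$ has an $\mathsf a$-successor with $P_\zeta$ iff it sees a world with $P_\zeta$. By induction, $P_\zeta$ marks exactly the worlds satisfying $\zeta$. ∎

**Remark 5.7.** For $\Sigma=\emptyset$, the lower bound conflicts with the PSpace bound of [ACF25, §5]. The calculus given there does not terminate on

$$0\wedge\langle\mathsf a\rangle P\wedge\neg\langle\mathsf a\rangle\neg\langle P?=_c@_0\mathsf a\rangle.$$

Each accessibility constraint $0{:}\langle\mathsf a\rangle k$ leads to $\langle @_0\mathsf a=_c@_k\rangle$. The rule (child) then creates a constraint $0{:}\langle\mathsf a\rangle k'$ with $k'$ new. So the nominal $0$ generates infinitely many nominals, contrary to the finite-branching lemma of [ACF25, §4]. The decidability claim of that article is correct, by Theorem 5.6.

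## 6. Finite Models and Guarded Negation

The model built in Lemma 5.5 is infinite. Folding it naively may give a function two results on the same arguments. We prove a general theorem that avoids this, following Otto's approach to finite amalgams through groups [Ott17].

The *guarded negation fragment* GNFO is built from relational atoms and equalities by $\wedge$, $\vee$, $\exists$ and guarded negation $A\wedge\neg\xi$, where the atom $A$ contains all free variables of $\xi$. Formulas with at most one free variable can be negated freely. We use two known results.

**Fact 6.1** ([BtCS15]). *Every satisfiable GNFO sentence has a finite model.*

**Fact 6.2** ([ABO22, §2]). *Let $M$ be a set of partial bijections of a finite set. Suppose it contains the identity and is closed under composition and inverse. Then there are a finite group $G$ and a map $g\mapsto\rho_g$ from $G$ to $M$ such that*

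$$\rho_1\text{ is the identity},\qquad\rho_{g^{-1}}=\rho_g^{-1},\qquad\rho_g\circ\rho_{g'}\subseteq\rho_{gg'},$$

*and every member of $M$ is a restriction of some $\rho_g$.*

Fact 6.2 is the premorphism form of the theorem that every finite inverse monoid has a finite F-inverse cover.

Below, some relations of a finite relational signature are designated as *functional*. They are meant to be graphs of partial functions, possibly of arity zero. A *substructure* is an induced substructure closed under these functions.

**Theorem 6.3.** *Let $\mathfrak A$ be a structure whose functional relations are graphs of partial functions. Suppose that, for each $k$, there is a finite bound on the size of substructures generated by $k$ elements. Then every GNFO sentence $\psi$ true in $\mathfrak A$ has a finite model $\mathfrak B$ whose functional relations are graphs of partial functions. Moreover, each element and each fact of $\mathfrak B$ lies in a substructure isomorphic to a substructure of $\mathfrak A$.*

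*Proof.* We may assume that some nullary function $o$ is defined in $\mathfrak A$, and that no variable is quantified twice in $\psi$. Let $k\ge1$ bound the number of variables of $\psi$, and let $B$ be the bound for $k$ generators.

*Pieces.* Expand $\mathfrak A$ by a $B$-ary relation $\mathit{Pc}$ containing all enumerations, with repetitions, of substructures with at most $B$ elements. In any structure for the expanded signature, a *piece* is a set enumerated by $\mathit{Pc}$, with the original relations induced on it. A subset of a piece $X$ is *stable in $X$* if it is closed under the functions induced on $X$.

A piece $X$ *witnesses* $\xi(\bar a)$ if $\xi(\bar a)$ is true when the quantifiers outside the scope of negations range over $X$. The expansion of $\mathfrak A$ has the following properties.

- **(P1)** There is a piece, and every piece is isomorphic to a substructure of $\mathfrak A$.
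- **(P2)** Let $\xi$ be a subformula of $\psi$, true of a tuple $\bar a$ in a piece $X$. Then there are a piece $X'$ that witnesses $\xi(\bar a)$, and a set $Z\subseteq X\cap X'$ that contains $\bar a$ and is stable in both $X$ and $X'$.

For (P2), let $Z$ be generated by $\bar a$, and let $X'$ be generated by $\bar a$ and witnesses for the quantifiers.

Both properties can be written in GNFO. They involve finitely many isomorphism types and finitely many choices of coordinates. Each new negation is applied to a sentence or can be guarded by a $\mathit{Pc}$-atom. By Fact 6.1, some finite structure $\mathfrak I$ satisfies $\psi$, (P1) and (P2). Its functional relations are functions on each piece, but perhaps not globally.

*Gluing.* Let $\Omega$ be the set of pairs $(u,X)$ where $X$ is a piece of $\mathfrak I$ and $u\in X$. For $Z\subseteq X\cap X'$ stable in both pieces, let $\gamma_{X,Z,X'}$ send $(u,X)$ to $(u,X')$ for each $u\in Z$.

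Suppose also that $Z'$ is stable in both $X'$ and $X''$. If a function of $X$ is applied to a tuple from $Z\cap Z'$, the result lies in $Z\subseteq X'$, and hence in $Z'$. So $Z\cap Z'$ is stable in $X$, and symmetrically in $X''$. Therefore the maps $\gamma_{X,Z,X'}$, with the identity and the empty map, are closed under composition and inverse.

Take $G$ and $\rho$ from Fact 6.2. On $\Omega\times G$ define

$$(\omega,g)\sim(\omega',g')\quad\text{iff}\quad\rho_{g'^{-1}g}(\omega)=\omega'.$$

By the three displayed properties of $\rho$, this is an equivalence relation. Let $h$ send the class of $((u,X),g)$ to $u$; this is well defined. The *block* $[X,g]$ consists of the classes of $((u,X),g)$ for $u\in X$, and $h$ maps it bijectively onto $X$. Blocks have two properties.

- **(B1)** If $[X,g]$ and $[X',g']$ intersect, then $h$ maps their intersection onto a set stable in both $X$ and $X'$. This holds because $\rho_{g'^{-1}g}$ is then the identity or a map $\gamma_{X,Z,X'}$.
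- **(B2)** If $Z$ is stable in both $X$ and $X'$, then the elements of $[X,g]$ over $Z$ all lie in some block $[X',g']$. This holds because $\gamma_{X,Z,X'}\subseteq\rho_{g'^{-1}g}$ for some $g'$.

Fix a block, and keep only the blocks that contain its element $o$. Stable sets contain $o$, so (B2) still holds among the kept blocks. Let $\mathfrak B$ be their union. Its facts are the tuples that lie within one kept block and are mapped by $h$ to facts of $\mathfrak I$. Then $h$ is a homomorphism, and it maps each block isomorphically onto a piece.

Any two kept blocks intersect. So, by (B1), if the arguments of a functional fact lie in a block, its result lies there too. Hence blocks are substructures, and by (P1) the functional relations of $\mathfrak B$ are graphs of partial functions. The last claim of the theorem also follows.

*Truth.* We prove by simultaneous induction on the subformulas $\xi$ of $\psi$:

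1. If $\mathfrak B\models\xi(\bar a)$, then $\mathfrak I\models\xi(h\bar a)$.
2. If $\bar a$ lies in a block and $\mathfrak I\models\xi(h\bar a)$, then $\mathfrak B\models\xi(\bar a)$.

For (1), only a guarded negation $A\wedge\neg\xi'$ needs an argument. Its guard places the tuple in a block, so (2) applies to $\xi'$.

For (2), properties (P2) and (B2) give a block that contains $\bar a$ and whose image witnesses $\xi(h\bar a)$. Lift the witnesses to this block. Atoms lift because $h$ is an isomorphism on the block, and negated subformulas lift by (1).

Applying (2) to $\psi$ gives $\mathfrak B\models\psi$. ∎

The next result completes the proof of Theorem 3.5.

**Theorem 6.4.** *If $\Sigma$ is tame, then every $\Sigma$-satisfiable star-free expression $\varphi$ of $\mathrm{HXPath_D^{reg}}$ has a finite $\Sigma$-model.*

*Proof.* Choose the automata of Section 5 to be acyclic. Let $\mathfrak A$ be the canonical annotation of a $\Sigma$-model of $\varphi$, without $\leadsto$. Its functions are the named nodes, the maps $n\mapsto n[c]$, the sample functions and the $f_{X,c}$. By Proposition 3.9, it satisfies the hypothesis of Theorem 6.3.

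Walks now have bounded length, so their existence is expressed by existential positive formulas. Hence the following statements, all true in $\mathfrak A$, form a GNFO sentence:

- some type contains $\varphi$;
- an equality $\theta$ is in $\mathrm{tp}(n)$ iff there is a walk from $(n,\sigma^1_\theta)$ to $(n,\sigma^2_\theta)^\circ$;
- if $v\in\mathrm{sm}(n,\sigma)$, then there is a walk from $(n,\sigma)$ to $v$.

Let $\mathfrak B$ be the finite model given by Theorem 6.3. Each instance of (A1)–(A4) concerns only the substructure generated by one node, or by the two ends of an edge. So $\mathfrak B$ inherits these conditions from $\mathfrak A$, together with the typing requirements of Definition 5.1. With $\leadsto$ defined as reachability by walks, $\mathfrak B$ is an exact annotated structure. Apply Lemma 5.3. ∎

We close the section with the corresponding dichotomy for guarded logics. Consider many-sorted relational signatures with a separate sort for each attribute, and a relation $\mathit{Rec}$ with one column of each of these sorts. Further sorts and relations are arbitrary and form part of the input.

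**Theorem 6.5.** *Let $\Sigma$ consist of functional dependencies, and consider only structures in which $\mathit{Rec}$ satisfies $\Sigma$. If the feedback graph is acyclic, then GNFO has the finite model property and decidable satisfiability. Otherwise, satisfiability and finite satisfiability are undecidable, already for the guarded fragment.*

*Proof.* Suppose the graph is acyclic, and take a model of a GNFO sentence. Treat sorts as unary relations, and expand the model by the graphs of the functions $f_{X,c}$ determined by $\mathit{Rec}$. Add to the sentence that all sorts are non-empty, and that $\mathit{Rec}(\bar x)$ implies $f_{X,c}(\bar x[X])=\bar x[c]$. By Proposition 3.9, applied with the tuples of $\mathit{Rec}$ as nodes, Theorem 6.3 yields a finite model. In it, $\mathit{Rec}$ satisfies $\Sigma$. Decidability follows by searching in parallel for a finite model and for a first-order refutation.

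Suppose the graph has a cycle, and use the notation of Lemma 4.4. Regard the values in the rows $\hat r$ as variables, and extend each row by new variables for the attributes outside $J$. Let $\bar u$ list the variables that come from $K$. Let $x_0,x_1,x_2$ be those for the corners $z_0,z_1,z_2$, and let $\bar y$ list all variables other than $\bar u$ and $x_0$.

Given a domino system, state that new relations $D_\delta$ are pairwise disjoint and not all empty. Add, for each $\delta$, the guarded sentence

$$\forall\bar u\,x_0\Big(D_\delta(\bar u,x_0)\to\exists\bar y\Big(\mathit{Sq}(\bar u,x_0,\bar y)\wedge\bigwedge_r\mathit{Rec}(\hat r)\wedge\bigwedge_{\ell=1,2}\ \bigvee_{(\delta,\delta')\in M_\ell}D_{\delta'}(\bar u,x_\ell)\Big)\Big).$$

A tiling of a torus gives a finite model, built on the torus table of Lemma 4.4 and extended to $C$ as in Lemma 3.2(1).

Conversely, in any model fix a tuple $\bar u$ that occurs in some $D_\delta$. The witnesses for this $\bar u$ play the part of cells. They share the images of $K$, so the proof of (G1) in Lemma 4.4 gives commuting functions $H_1,H_2$ on the set of $x$ that satisfy some $D_\delta(\bar u,x)$. As in Lemma 4.2, this yields a tiling of $\mathbb N^2$. ∎

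## 7. Final Remarks

Under the two standing assumptions, hybrid XPath with dependencies is undecidable for exactly two reasons. Data agreement may force navigation, or a value may determine, with the help of constants, a new value of its own sort. When neither happens, the logic is ExpTime-complete, even with converse and Kleene star.

Several questions remain open here. Our upper bound is for fixed $\Sigma$, and the degree of the polynomial in Proposition 3.9 grows quickly with the number of attributes. We have not determined the complexity when $\Sigma$ is part of the input. For tame sets, we have not treated satisfiability over trees, or finite satisfiability in the presence of Kleene star.

It would also be useful to extend the feedback graph to several constrained relations, and to columns that share a sort, as in schemas for property graphs. Theorem 6.3 already covers such schemas when spans are uniformly bounded. We do not know whether unbounded spans always lead to undecidability there.

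## References

[AB15] A. Amarilli and M. Benedikt. Combining existential rules and description logics. In *IJCAI*, 2015. Extended version: arXiv:1505.00326.

[ABO22] K. Auinger, J. Bitterlich, and M. Otto. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273, 2022.

[ACF25] C. Areces, V. Cassano, and R. Fervari. Data-aware hybrid tableaux. *Logical Methods in Computer Science*, 21(4:26), 2025. arXiv:2406.12090.

[AF21] C. Areces and R. Fervari. Axiomatizing hybrid XPath with data. *Logical Methods in Computer Science*, 17(3), 2021.

[ARS10] A. Abadi, A. Rabinovich, and M. Sagiv. Decidable fragments of many-sorted logic. *Journal of Symbolic Computation*, 45(2), 2010.

[BGG97] E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[Bra16] S. Braunfeld. The lattice of definable equivalence relations in homogeneous n-dimensional permutation structures. *Electronic Journal of Combinatorics*, 23(4), 2016.

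[BS95] P. Blackburn and J. Seligman. Hybrid languages. *Journal of Logic, Language and Information*, 4(3), 1995.

[BtCS15] V. Bárány, B. ten Cate, and L. Segoufin. Guarded negation. *Journal of the ACM*, 62(3), 2015.

[CGP12] A. Calì, G. Gottlob, and A. Pieris. Towards more expressive ontology languages: The query answering problem. *Artificial Intelligence*, 193, 2012.

[CV85] A. Chandra and M. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM Journal on Computing*, 14(3), 1985.

[Fig12] D. Figueira. Decidability of downward XPath. *ACM Transactions on Computational Logic*, 13(4), 2012.

[FJN95] R. Freese, J. Ježek, and J. B. Nation. *Free Lattices*. American Mathematical Society, 1995.

[GK72] Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13, 1972.

[GLL09] S. Göller, M. Lohrey, and C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *Journal of Symbolic Logic*, 74(1), 2009.

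[Grä99] E. Grädel. On the restraining power of guards. *Journal of Symbolic Logic*, 64(4), 1999.

[LAHS05] C. Lutz, C. Areces, I. Horrocks, and U. Sattler. Keys, nominals, and concrete domains. *Journal of Artificial Intelligence Research*, 23, 2005.

[Mit83] J. Mitchell. The implication problem for functional and inclusion dependencies. *Information and Control*, 56(3), 1983.

[Ott17] M. Otto. Amalgamation and symmetry: From local to global consistency in the finite. arXiv:1709.00031, 2017.

[Pra79] V. Pratt. Models of program logics. In *FOCS*, 1979.

[Spa93] E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
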